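\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\op}{_{\mathrm{op}}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Watanabe's Free Energy Formula in Item Response Theory\\ with Many Items and Many Respondents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Bayesian free energy $F_K$ of the $K$-dimensional two-parameter logistic (2PL) model when $N$ respondents answer $M$ items $n$ times each and the true ability dimension is $r$. Known learning coefficients describe limits in which only one of $n$ and $N$ grows. Our formula is uniform in $n$, $N$ and $M$, for tests longer than a constant with $N>M+K$, and so covers a single large response matrix. With normal abilities it gives
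\[
F_K-F_r=\tfrac14(K-r)(M-r)\log(n^2NM)+O_P(M),\qquad K\ge r .
\]
For $n=1$, the cost of a redundant dimension therefore moves from the singular BIC penalty to the ordinary BIC penalty as $\log M/\log N$ goes from $0$ to $1$. For a class of non-normal ability distributions the same formula holds with an additional error $O(N/(nM)^2)$. As a consequence, the Bayes factor of one response matrix selects the true dimension up to $N\asymp M^3\log M$. This order is sharp: beyond it, an arbitrarily small departure from normality can create a spurious dimension. We also treat arbitrary nondegenerate fixed abilities, with error $O(N+\log n)$.
\end{abstract}
\noindent\textbf{Keywords:} item response theory; singular learning theory; learning coefficient; marginal likelihood; growing dimension; misspecification; sBIC.

\section{Introduction}
In this paper, we find the asymptotic form of the Bayesian marginal likelihood of an item response model when the test length and the number of respondents may both be large.

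For a fixed analytic model, Watanabe's theory \cite{W} shows that the free energy, or negative log marginal likelihood, exceeds the empirical entropy by $\lambda\log(\text{sample size})$ to leading order. The constant $\lambda$ is the learning coefficient, and it is the main input of the singular BIC (sBIC) \cite{DP}. It is known for reduced-rank regression \cite{AW} and, at generic points, for Gaussian factor analysis \cite{FA}.

Suzuki, Ikejiri and Kurumadani \cite{SIK} computed $\lambda$ for the one-dimensional joint-parameter 2PL model. They fix $M$ and $N$ and let the number $n$ of response matrices diverge, and they note that their formulas do not cover a growing number of respondents. Suzuki \cite{S} then considered the multidimensional model with $n=1$, $M$ fixed and $N\to\infty$, and obtained an upper bound on $\lambda$. A redundant dimension costs about $M/2$ in the first limit and at most about $M/4$ in the second. Neither limit describes one response matrix with both sides large, because the remainder in Watanabe's formula depends on the dimension of the model in an uncontrolled way.

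Laplace approximations in growing dimension have been studied for regular models \cite{SM,BDT}, and Hoyle \cite{Ho} gave an asymptotic approximation for Gaussian principal components. For item response models with $M,N\to\infty$, Chen and Li \cite{CL} constructed a consistent criterion from the joint likelihood. Cui and Xu \cite{CX} analyzed marginal maximum likelihood when the dimension is known, and showed that changes of the ability scale are nearly flat directions. We know of no earlier two-sided estimate of the marginal likelihood of an overfitted item response model that is uniform in $M$.

We use the slope--intercept form of the model. Let $\sigma(z)=1/(1+e^{-z})$, let $\phi$ be the standard normal density, and put $J=nM$. Respondent $i$ gives $J$ binary responses $Y_i$, with $n$ responses to each item. For $z\in\R^M$, let $p(\cdot\mid z)$ be the law of independent responses with success probability $\sigma(z_j)$ on item $j$. The $K$-dimensional model has item parameters $w=(B,e)\in\R^{M\times K}\times\R^M$ with prior $\pi$, and abilities with prior $N(0,I_K)$. Thus
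\[
P_w(y)=\int p(y\mid B\xi+e)\phi(\xi)\,d\xi,\qquad
Z_K=\int\prod_{i=1}^NP_w(Y_i)\,\pi(dw),\qquad F_K=-\log Z_K .
\]
The joint-parameter and marginal formulations have the same $Z_K$. The data are generated by $Y_i\sim p(\cdot\mid A\theta_i^*+d)$ with $A\in\R^{M\times r}$. For $K\ge r$, set
\begin{equation}\label{eq:Xi}
\lambda=\frac{M(K+2)+r(M-K+1)}4,\quad
\nu=\frac{(K+1)(M-r)}2,\quad
\Xi_K=\lambda\log\frac NM+\nu\log(nM).
\end{equation}

Our main result (Theorem \ref{thm:main}) states that, for normal abilities,
\[
F_K=S_N+\Xi_K+O_P(M)
\]
uniformly in $n\ge1$, $M\ge M_0$ and $N>M+K$, where $S_N$ is the empirical entropy of the $N$ response vectors. It contains both limits above, and it shows that the bound of \cite{S} is exact for long tests. The cost of overfitting is
\begin{equation}\label{eq:BF}
\Xi_K-\Xi_r=\frac{(K-r)(M-r)}4\log(n^2NM).
\end{equation}
For $n=1$ and $M=N^a$, this is $1+a$ times the sBIC penalty. Informally, a redundant column $v$ of $B$ is undetectable while $n|v|^2\lesssim\sqrt{M/N}$, the scale familiar from spiked covariance models \cite{BBP,OMH}, and \eqref{eq:BF} measures the prior mass of such columns.

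We also determine how far the formula survives when the abilities are not normal. That a misspecified model can produce spurious factors is an old observation \cite{MA}. We show that for the Bayes factor this first becomes possible at $N\asymp M^3\log M$ (Theorem \ref{thm:select}).

Section 2 describes the singularity with constants that do not depend on the test length. This takes the place of resolution of singularities. Section 3 gives general bounds on $Z_K$ and treats the basic example $r=0$. Section 4 proves the general formulas, and Section 5 concludes.

\section{Singular Structure of the Multidimensional 2PL Model}

\subsection{Assumptions and Coordinates}
Fix constants $H,H'\ge2$, and let $a_j$ denote row $j$ of $A$.
\begin{itemize}
\item[(A1)] $|(a_j,d_j)|\le H$ for all $j$. If $r\ge1$, then $|a_j|\ge1/H$ for all $j$ and $A\T A\succeq(M/H)I$.
\item[(A2)] Under $\pi$ the rows of $(B,e)$ are independent. Their densities are at most $H'$, vanish outside the ball of radius $H'$, and are at least $1/H'$ on the ball of radius $H+1$.
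\item[(A3)] The $\theta_i^*$ are independent with density $\gamma\phi$, mean $0$ and covariance $I$. The function $\gamma$ is $H$-Lipschitz and $1/H\le\gamma\le H$. For $r=0$ we put $\gamma\equiv1$.
\end{itemize}
We always assume (A1) and (A2). Under (A3), $P_*$ is the law of $Y_i$ and $\E_*$ is the true expectation. Positive constants $c,C$ may depend on $K,r,H,H'$ and on the radius $R$ introduced below, but never on $n,N,M$. We assume $M\ge M_0$, where $M_0$ is a constant of the same kind. Matrix norms are Frobenius norms unless marked, and $\tilde t=(t\T,1)\T$. Unless stated otherwise, $q:=K-r\ge0$.

We use three standard facts \cite{V}. The unit ball of $\R^k$ has an $\varepsilon$-net of at most $(3/\varepsilon)^k$ points. A linear form with unit coefficient vector in independent centered Bernoulli variables exceeds $x$ with probability at most $e^{-2x^2}$ (Hoeffding). A mean of $N$ independent centered variables of bounded subexponential norm exceeds $x$ with probability at most $e^{-cN\min(x,x^2)}$ (Bernstein).

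Let $A^+=(A\T A)^{-1}A\T$ and $\Pi=I-AA^+$. For $w=(B,e)$, put
\[
G=A^+B,\qquad \mu=A^+(e-d),\qquad \Sigma=GG\T .
\]
The matrix $\Sigma$ is invertible for almost every $w$. Let the rows of $O$ be an orthonormal basis of $\ker G$, chosen measurably. If $\xi\sim N(0,I_K)$, then $t=G\xi+\mu\sim N(\mu,\Sigma)$ and $\zeta=O\xi\sim N(0,I_q)$ are independent. Define $D=(D_1,D_0)$ and $V$ by $\sqrt n\,\Pi B=D_1G+VO$ and $\sqrt n\,\Pi(e-d)=D_1\mu+D_0$. Then $A\T D=0$, $A\T V=0$, and
\begin{gather}
B\xi+e=At+d+n^{-1/2}(D\tilde t+V\zeta),\label{eq:coord}\\
dw=\det(A\T A)^{(K+1)/2}\,n^{-\nu}\,(\det\Sigma)^{(M-r)/2}\,dG\,d\mu\,dD\,dV.\label{eq:jac}
\end{gather}
Thus $(\mu,\Sigma)$ changes the ability scale, $D$ changes the response curves, and $V$ adds dimensions. The law $P_w$ depends only on $x(w)=(\mu,\Sigma-I,D,VV\T)$. We norm this quadruple by the sum of its four norms and write
\[
\rho=\|x(w)\|,\qquad \rho_0=|\mu|+\|\Sigma-I\|,\qquad
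\Omega_R=\{w:\rho\le R,\ \|\Sigma^{-1}\|\le R\}.
\]
We call $(A,d)$ the \emph{reference point}. Everything in this section remains valid for a reference point that satisfies (A1) with $H+1/2$ in place of $H$.

\begin{lemma}[Prior mass]\label{lem:vol}
For $0<\varepsilon\le2R$ we have $\pi(\Omega_R\cap\{\rho\le\varepsilon\})\le e^{CM}J^{-\nu}\varepsilon^{2\lambda}$. For $\varepsilon\le c$ we have $\pi(\rho\le\varepsilon)\ge e^{-CM}J^{-\nu}\varepsilon^{2\lambda}$. If $q\ge1$, the lower bound also holds under the additional constraint $\|VV\T\|\ge\varepsilon/4$.
\end{lemma}
\begin{proof}
The map $G\mapsto GG\T$ is proper and is a submersion above $I$. Hence $(G,\mu)$ contributes a volume of order $\varepsilon^{r(r+3)/2}$. Since $\|VV\T\|\asymp\|V\|^2$, the volumes contributed by $D$ and $V$ are, up to factors $e^{O(M)}$,
\[
(\varepsilon^2/M)^{(r+1)(M-r)/2}\quad\text{and}\quad(\varepsilon/M)^{q(M-r)/2}.
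\]
The exponents of $\varepsilon$ add up to $2\lambda$, and those of $1/M$ add up to $\nu$. If $\rho\le c$, the rows of $w$ have norm at most $H+1$. Now use \eqref{eq:jac} and (A2). For the last assertion, use the set $\rho_0+\|D\|\le\varepsilon/2$, $\varepsilon/4\le\|VV\T\|\le\varepsilon/2$.
\end{proof}

\subsection{Uniform Separation of Response Distributions}
In this subsection and the appendices we count repetitions as separate items. Each row of $(A,d)$ is repeated $n$ times, and each row of $(D,V)$ is repeated $n$ times and divided by $\sqrt n$. This preserves $\rho$ and the orthogonality relations, removes $n^{-1/2}$ from \eqref{eq:coord}, and gives $A\T A\succeq cJI$. From now on $D_j$ and $V_j$ denote rows.

Let $\E$ and $\|\cdot\|_k$ refer to the law $t\sim N(0,I_r)$, $Y\sim p(\cdot\mid z)$, where $z=At+d$. Let $P$ be its $Y$-marginal. Write
\[
X=Y-\sigma(z),\qquad W=\diag(W_j),\quad W_j=\sigma'(z_j),\qquad \bar g=\E[g(t,Y)\mid Y].
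\]
Note that $W_j\ge ce^{-C|t|}$. With $h=D\tilde t+V\zeta$, define
\[
l(t)=\frac{dN(\mu,\Sigma)}{dN(0,I)}(t),\qquad
\Lambda=\E_\zeta\frac{p(Y\mid z+h)}{p(Y\mid z)},\qquad L_w=l\Lambda .
\]
Then $\E[\Lambda\mid t]=1$ and $\bar L_w=P_w/P$. The part of $L_w$ that is linear in $x(w)$ is $g_w=g_0+g_1$, where
\[
g_0=\mu\cdot t+\tfrac12\{t\T(\Sigma-I)t-\tr(\Sigma-I)\},\qquad
g_1=D\tilde t\cdot X+\tfrac12\{|V\T X|^2-\tr V\T WV\}.
\]

\begin{lemma}[Smoothness]\label{lem:smooth}
There is $k_0=k_0(R)>1$ such that $\|L_w-L_{w'}\|_{k_0}\le C\|x(w)-x(w')\|$ on $\Omega_R$. On $\{\rho\le c\}$ the same bound holds in $\|\cdot\|_8$, and
\[
\|L_w-1-g_w\|_8\le C\rho^2,\qquad \|1/L_w\|_8\le C .
\]
These bounds do not require $A\T D=0$ or $A\T V=0$.
\end{lemma}
The proof is in Appendix A. The next lemma says that on a long test we may treat $t$ as almost observed.

\begin{lemma}\label{lem:BL}
If $g$ is square integrable, locally Lipschitz in $t$, and $\E[|\nabla_tg|^2\mid t]\le Ce^{C|t|}$, then $\|g-\bar g\|_2\le CJ^{-1/2}$.
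\end{lemma}
\begin{proof}
The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that $\operatorname{Var}g\le\int\nabla g\T(\nabla^2U)^{-1}\nabla g\,e^{-U}$ under a probability density $e^{-U}$ with $\nabla^2U\succ0$. The law of $t$ given $Y$ has $\nabla^2U=I+A\T WA\succeq cJe^{-C|t|}I$. Average the inequality over $Y$.
\end{proof}

\begin{theorem}\label{thm:sep}
Let $r\ge1$. For all $w\in\Omega_R$,
\[
c\rho(w)\le\sum_y|P_w(y)-P(y)|\le C\rho(w).
\]
\end{theorem}
\begin{proof}
Write $L=L_w$. The sum equals $\|\bar L-1\|_1$, so the upper bound follows from Lemma \ref{lem:smooth}.

Call $g$ a \emph{probe} if $\E g=0$, $\|g\|_k\le C_k$ for every $k$, and $\|g-\bar g\|_2\le CJ^{-1/2}$. It suffices to find a probe with $\E[Lg]\ge c\rho$. Indeed, let $k_1$ be conjugate to $k_0$. By interpolation, $\|g-\bar g\|_{k_1}\to0$ uniformly as $J\to\infty$. H\"older's inequality then gives, for large $J$ and any $T>0$,
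\[
c\rho/2\le\E[(L-1)\bar g]=\E[(\bar L-1)\bar g]
\le T\|\bar L-1\|_1+C\rho\,\|\bar g1_{|\bar g|>T}\|_{k_1}.
\]
The last norm is at most $C/T$, and we take $T$ to be a large constant. We construct three kinds of probes. Put $\rho_1=\|D\|+(\sum_j|V_j|^4)^{1/2}\le\rho$.

\emph{Ability scale.} The entries of $\pm t$ and $\pm(tt\T-I)$ are probes by Lemma \ref{lem:BL}. One of them has $\E[Lg]\ge c\rho_0$.

\emph{Response curves.} For a fixed vector $u$ with $A\T u=0$,
\begin{equation}\label{eq:cancel}
\nabla_t(u\T W^{-1}X)=-\sum_ju_j\{1-2\sigma(z_j)\}W_j^{-1}X_j\,a_j ,
\end{equation}
because the remaining term is $-A\T u$. Given $t$, the right side is a sum of independent centered terms, with second moment at most $Ce^{C|t|}|u|^2$.

Let $m(t)=W^{-1}\E_\zeta[\sigma(z+h)-\sigma(z)]$. Taylor's formula gives
\begin{equation}\label{eq:m}
|m_j|+|\nabla m_j|\le Ce^{C|t|}(|D_j|+|V_j|^2),\qquad
|m_j-D_j\tilde t|\le Ce^{C|t|}(|D_j|^2+|V_j|^2).
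\end{equation}
By \eqref{eq:cancel} and Lemma \ref{lem:BL}, $g=\rho^{-1}(\Pi m)\T W^{-1}X$ is a probe, and $\E[Lg]=\rho^{-1}\E[l\,|\Pi m|^2]$. We have $(I-\Pi)D=0$ and $|(I-\Pi)y|\le CJ^{-1/2}\sum_j|y_j|$ for every $y$. Hence \eqref{eq:m} gives $|(I-\Pi)m|\le Ce^{C|t|}\rho J^{-1/2}$. We claim that
\begin{equation}\label{eq:item}
\int_{|t|\le1}m_j(t)^2\,dt\ge c(|D_j|^2+|V_j|^4).
\end{equation}
This concerns only $(a_j,d_j,D_j,|V_j|^2)$, which ranges over a fixed compact set with $a_j\ne0$. At $(D_j,|V_j|^2)=0$ the partial derivatives of $m_j$ are the entries of $\tilde t$ and $-\frac12\tanh(z_j/2)$, and these functions are linearly independent. By compactness it remains to show that $m_j\equiv0$ on the ball forces $D_j=0$ and $V_j=0$.

If $m_j$ vanishes on the ball, it vanishes on $\R^r$ by analyticity. Comparing gradients shows that $z_j+D_j\tilde t=\alpha_1z_j+\alpha_0$ with $\alpha_1>0$. Thus $\epsilon-V_j\zeta$ and $\alpha_1\epsilon+\alpha_0$ have the same law, where $\epsilon$ is an independent logistic variable. The logistic characteristic function decays only exponentially, so $V_j=0$. Then $\alpha_1=1$ and $\alpha_0=0$. This proves \eqref{eq:item}, and therefore
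\[
\E[Lg]\ge c\rho_1^2/\rho-C\rho/J .
\]

\emph{Additional dimensions.} Let $Vv=\tau u$ with unit vectors $u,v$ and $\tau=\|V\|\op>0$. Then $A\T u=0$, and $g=(u\T W^{-1}X)^2-u\T W^{-1}u$ is a probe by \eqref{eq:cancel}. With $f=u\T W^{-1}\{\sigma(z+h)-\sigma(z)\}$,
\[
\E[\Lambda g\mid t]=\E_\zeta f^2+\sum_ju_j^2W_j^{-2}\{\E_\zeta\sigma'(z_j+h_j)-W_j\}.
\]
The sum is at most $Ce^{C|t|}\rho_1$ in absolute value. For $|t|\le1$, Gaussian integration by parts gives
\[
(\E_\zeta f^2)^{1/2}\ge\E_\zeta[(v\cdot\zeta)f]=\tau\sum_ju_j^2W_j^{-1}\E_\zeta\sigma'(z_j+h_j)\ge c\tau .
\]
Hence $\E[Lg]\ge c\|VV\T\|-C\rho_1$.

Fix a small constant $\varepsilon$. Use the first probe if $\rho_0\ge\rho/3$, the second if $\rho_1\ge\varepsilon\rho$, and the third otherwise. In the last case $\|VV\T\|\ge\rho/2$.
\end{proof}

\section{General Bounds on the Marginal Likelihood and a Basic Example}

\subsection{A Lower Bound}
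Assume (A3). The first-order gain from leaving the reference point is measured by
\[
b(w)=\E_*\bar g_w,\qquad \beta=\sup_w|b(w)|/\rho(w).
\]
The function $b$ is linear in $x(w)$, and $\beta=0$ if $P_*=P$. Put $Z(U)=\int_U\prod_i(P_w/P)(Y_i)\,\pi(dw)$.

\begin{lemma}\label{lem:low}
Suppose that $\|P_*/P\|_2\le2H$ and $U\subset\{\rho\le\varepsilon\}$ with $\varepsilon\le c$. With probability at least $1-CN\varepsilon^2/x^2$,
\[
\log Z(U)\ge\log\pi(U)+N\inf_Ub-CN\varepsilon^2-x .
\]
In particular, if $N\ge M$ and $s\ge1$, then with probability at least $1-C/(sM)$,
\begin{equation}\label{eq:low}
F_K\le-\sum_i\log P(Y_i)+\Xi_K+C(sM+N\beta^2).
\end{equation}
\end{lemma}
\begin{proof}
For $y>0$, both $|\log y-y+1|$ and $(\log y)^2$ are at most $(y-1)^2/y$. Lemma \ref{lem:smooth} and H\"older's inequality therefore give $\E_*\log\bar L_w\ge b(w)-C\rho^2$ and $\E_*(\log\bar L_w)^2\le C\rho^2$. By Jensen's inequality, $\log\{Z(U)/\pi(U)\}$ is at least the sum over $i$ of the $\pi$-average of $\log\bar L_w(Y_i)$ on $U$. Apply Chebyshev's inequality to this sum. For \eqref{eq:low}, take $U=\{\rho\le c\sqrt{M/N}\}$ and $x=sM$, and use Lemma \ref{lem:vol}.
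\end{proof}

\subsection{Localization}
We next bound the contribution of distant parameters. Here the abilities are fixed and satisfy
\begin{equation}\label{eq:B}
\sum_i|\theta_i^*|^2\le H_1N,\qquad
\sum_{i:\,|\theta_i^*|\le H_1}\tilde\theta_i^*(\tilde\theta_i^*)\T\succeq(N/H_1)I .
\end{equation}
Constants may depend on $H_1$. Under (A3), Chebyshev's inequality gives \eqref{eq:B} with probability at least $1-C/N$, for some $H_1=H_1(H,r)$.

Let $z_i^*=A\theta_i^*+d$ and $S_N^*=-\sum_i\log p(Y_i\mid z_i^*)$. Let $\kappa^2$ be the least eigenvalue of $\Sigma$, with $\kappa=1$ if $r=0$. For a small constant $c_0$, define
\[
\Phi=I+VV\T,\qquad
\Psi(w)=(\det\Phi)^{-1/2}\exp\bigl(-c_0/\kappa-c_0\|\Phi^{-1/2}D\|^{1/2}\bigr).
\]

\begin{prop}\label{prop:glob}
Assume \eqref{eq:B} and $M\le HN$. There is an event $\mathcal E$ of probability at least $1-e^{-N}$ such that, for $\pi$-almost every $w$,
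\begin{equation}\label{eq:glob}
\E_*\Bigl[1_{\mathcal E}\,e^{S_N^*}\prod_iP_w(Y_i)\Bigm|\theta^*\Bigr]
\le e^{CN}\bigl(J^{-rN/2}\Psi(w)^N+e^{-cN\sqrt J}\bigr).
\end{equation}
For $K<r$ this holds without the term containing $\Psi$. For $K\ge r$ and real $N'\ge M/H$,
\begin{equation}\label{eq:int}
\int\Psi^{N'}d\pi\le e^{CM}J^{-\nu+q(M+K+1-N')_+/2}.
\end{equation}
\end{prop}
\begin{proof}
Let $\hat Y$ be the $N\times M$ matrix of responses averaged over repetitions, and let $\eta^*$ have rows $z_i^*$. Take
\[
\mathcal E=\{\sqrt n\,\|\hat Y-\sigma(\eta^*)\|\op\le C\sqrt N\}.
\]
Hoeffding's inequality and $1/4$-nets give the stated probability. The left side of \eqref{eq:glob} is the average, over independent $\xi_i\sim N(0,I_K)$, of the probability of $\mathcal E$ under the logit matrix $\eta$ with rows $B\xi_i+e$. Apply Hoeffding's inequality to the leading singular vectors of $\sigma(\eta)-\sigma(\eta^*)$. It bounds this probability by $\exp(CN-n\|\sigma(\eta)-\sigma(\eta^*)\|\op^2)$.

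The matrix $\Delta=\eta-\eta^*$ has rank at most $K+r+1$, and $|\Delta_{ij}|\le C(1+|\xi_i|+|\theta_i^*|)$. Since $|\sigma(z+x)-\sigma(z)|\ge\sigma'(z)|x|/(1+|x|)$,
\[
\{\sigma(\eta_{ij})-\sigma(\eta^*_{ij})\}\Delta_{ij}\ge\alpha_i\Delta_{ij}^2,\qquad
\alpha_i=ce^{-C|\theta_i^*|}/(1+|\xi_i|).
\]
Pairing with the bounded-rank matrix $(\alpha_i\Delta_{ij})$ gives $\|\sigma(\eta)-\sigma(\eta^*)\|\op^2\ge c\sum_{i,j}\alpha_i^2\Delta_{ij}^2$. We also have $y^2/(1+|\xi|)^2+|\xi|^2/2\ge y/2+|\xi|-C$. Hence the left side of \eqref{eq:glob} is at most $e^{CN}\prod_iI_i$, where
\[
I_i=\int e^{-\omega_if_i(\xi)}d\xi,\qquad
f_i=\sqrt n\,|B\xi+e-z_i^*|+|\xi|,\qquad \omega_i=ce^{-C|\theta_i^*|}.
\]
By \eqref{eq:B}, for every matrix $T$ with $r+1$ columns,
\begin{equation}\label{eq:design}
\prod_i\omega_i^{-1}\le e^{CN},\qquad \sum_i\omega_i|T\tilde\theta_i^*|\ge cN\|T\|.
\end{equation}

If $K<r$, choose a unit vector $u$ in the range of $A$ with $B\T u=0$. Then $f_i\ge\sqrt n|u\cdot(z_i^*-e)|+|\xi|$ and $\sqrt n|A\T u|\ge c\sqrt J$. So \eqref{eq:design} gives $\prod_iI_i\le e^{CN-cN\sqrt J}$.

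Let $K\ge r$. By \eqref{eq:coord} and orthogonality,
\[
f_i\ge c\bigl(\sqrt J|t-\theta_i^*|+|D\tilde t+V\zeta|+|\Sigma^{-1/2}(t-\mu)|+|\zeta|\bigr).
\]
Let $u$ be a unit eigenvector of $\Sigma$ for $\kappa^2$; terms involving $u$ are omitted if $r=0$. Then $|u\cdot(\theta_i^*-\mu)|\le C(\kappa+J^{-1/2})f_i$. If $\kappa\le J^{-1/2}$, we again obtain $\prod_iI_i\le e^{CN-cN\sqrt J}$. Suppose that $\kappa>J^{-1/2}$. On the support of $\pi$ we have $\|G\|+|\mu|\le C$, and the first $r$ columns of $D$ have norm at most $C\sqrt J/\kappa$. Therefore
\[
f_i\ge c\bigl(\sqrt J|t-\theta_i^*|+\kappa|D\tilde\theta_i^*+V\zeta|+\kappa|\zeta|+|u\cdot(\theta_i^*-\mu)|/\kappa\bigr).
\]
We have $|y+V\zeta|^2+|\zeta|^2=|\Phi^{-1/2}y|^2+|(I+V\T V)^{1/2}(\zeta-\zeta_y)|^2$ for a suitable $\zeta_y$, and $d\xi\le\kappa^{-r}dt\,d\zeta$. Integrating and using \eqref{eq:design}, we find
\[
\prod_iI_i\le\Bigl[C\kappa^{-K}J^{-r/2}(\det\Phi)^{-1/2}\exp\bigl(-c\kappa\|\Phi^{-1/2}D\|-c/\kappa\bigr)\Bigr]^N .
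\]
Since $\kappa^{-K}e^{-c/(3\kappa)}\le C$ and $\kappa y+1/(3\kappa)\ge\sqrt y$, this proves \eqref{eq:glob}.

For \eqref{eq:int}, use \eqref{eq:jac}. In polar coordinates, the integral over $D$ is at most $e^{CM}M^{-(r+1)(M-r)/2}(\det\Phi)^{(r+1)/2}$. It remains to integrate $(\det\Phi)^{-(N'-r-1)/2}$ over $V$. On the support of $\pi$ we have $\det\Phi\le(CJ)^q$. At the cost of the factor $(CJ)^{q(M+K+1-N')_+/2}$, we may therefore assume $N'\ge M+K+1$. For $\Phi_0\succ0$ and $a\ge M-r+1$,
\[
\int_{\R^{M-r}}\det(\Phi_0+vv\T)^{-a/2}dv=(\det\Phi_0)^{-(a-1)/2}\int(1+|v|^2)^{-a/2}dv ,
\]
and the last integral is at most $e^{CM}M^{-(M-r)/2}$. Apply this to the $q$ columns of $V$ in turn.
\end{proof}

\begin{lemma}\label{lem:out}
Assume (A3) and $N>M+K$. Let $P'$ be any law with $\E_*[P_*/P']\le4H^2$. There is a constant $R$ such that, with probability at least $1-C/N$,
\[
\int_{w\notin\Omega_R}\prod_i\frac{P_w(Y_i)}{P'(Y_i)}\,\pi(dw)\le e^{-\Xi_K+CM}.
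\]
\end{lemma}
\begin{proof}
On the ball $|t-\theta_i^*|\le J^{-1/2}$, the function $\log\{p(Y_i\mid At+d)/p(Y_i\mid z_i^*)\}$ is at least a linear function of $t-\theta_i^*$ minus $C$. Jensen's inequality gives $P_*(Y_i)\ge cJ^{-r/2}e^{-|\theta_i^*|^2}p(Y_i\mid z_i^*)$. By Markov's inequality, $\prod_i(P_*/P')(Y_i)\le e^{CN}$ except with probability $e^{-N}$. So \eqref{eq:glob} bounds the integral, with the required probability, by
\[
e^{CN}\int_{w\notin\Omega_R}\Psi^Nd\pi+e^{CN-cN\sqrt J}J^{rN/2},
\]
with constants independent of $R$. The second term is at most $e^{-\Xi_K}$ for $M\ge M_0$, because $\Xi_K\le CN\log J$.

If $N\le2(M+K+1)$, the first term is bounded directly by \eqref{eq:int}. Otherwise apply \eqref{eq:int} with $N'=N/2$. This gives the bound $e^{CN}\varepsilon_R^{N/2}J^{-\nu}$, where $\varepsilon_R$ is the supremum of $\Psi$ on $\operatorname{supp}\pi\setminus\Omega_R$. A positive lower bound on $\Psi$ bounds $\|V\|$, $1/\kappa$ and $\|D\|$, so $\varepsilon_R\to0$ uniformly as $R\to\infty$. Since $\lambda\log(N/M)\le CN$, a large constant $R$ suffices.
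\end{proof}

\subsection{The Case of Independent Items}
Theorem \ref{thm:sep} fails for $r=0$, since a loading on a single item is then undetectable. We treat this case directly. It includes the case in which every response probability is $1/2$, the basic example of \cite{SIK}.

\begin{example}\label{ex:zero}
Let $r=0$, $N>M+K$ and $s\ge1$. With probability at least $1-C/(sM)-C/N$,
\[
\Bigl|F_K+\sum_i\log P_*(Y_i)-\frac M2\log(nN)-\frac{KM}4\log(n^2NM)\Bigr|\le CsM .
\]
\end{example}
\begin{proof}
The two logarithmic terms add up to $\Xi_K$. By Lemmas \ref{lem:low} and \ref{lem:out}, we need only bound $Z(\Omega_R)$ from above. Let $\off$ set the diagonal of a matrix to zero, and let $\|\cdot\|_{\rm nuc}$ be the nuclear norm. For $K\ge1$ we first show that
\begin{equation}\label{eq:off}
\|\off VV\T\|_{\rm nuc}\le C\|\off VV\T\|,\qquad
\operatorname{Vol}\{\|\off VV\T\|\le1\}\le e^{CM}M^{-KM/2}.
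\end{equation}
Suppose that $\|\off VV\T\|\le1$, and obtain $V'$ by deleting the $K$ longest rows. The Gram matrix of any $K+1$ rows is singular, so one of them has length at most $1$. Thus all rows of $V'$ have length at most $1$. It follows that $\|V'\|^4/K\le\|V'(V')\T\|^2\le1+\|V'\|^2$, so $\|V'\|^2\le K+1$. The deleted rows and columns of $\off VV\T$ form a matrix of rank at most $2K$. The first inequality follows by homogeneity.

Each deleted row $v$ lies in the ellipsoid $|V'v|\le1$. Hence the volume is at most
\[
e^{CM}\int e^{-M\|V'\|^2/2}\det((V')\T V')^{-K/2}\,dV'.
\]
For a standard normal $(M-K)\times K$ matrix, the Gram determinant is a product of $K$ independent chi-square variables with at least $M-2K+1$ degrees of freedom. Its moment of order $-K/2$ is bounded for $M>3K$. Rescaling gives the second inequality.

Let $U_i=\sqrt n(\hat Y_i-\sigma(d))\in\R^M$. Given $\zeta$, its entries are independent and its mean has norm at most $|D+V\zeta|/4$. So, for $w\in\Omega_R$ and a unit vector $u$, the variables $u\cdot U_i$ and $u\T\off(U_iU_i\T)u$ have bounded subexponential norm under $P_w$. By nets and Bernstein's inequality, the event
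\[
\mathcal E'=\Bigl\{\bigl|N^{-1}\textstyle\sum_iU_i\bigr|+\bigl\|N^{-1}\sum_i\off U_iU_i\T\bigr\|\op\le C\sqrt{sM/N}\Bigr\}
\]
has true probability at least $1-e^{-\sqrt sM}$.

Let $m$ be the mean of $U_i$ under $P_w$. Then $m_j$ depends only on $(D_j,V_j)$, and $\partial m_j/\partial D_j\ge c$ on $\Omega_R$. For $j\ne k$, the Gaussian covariance identity gives $\operatorname{Cov}(U_{ij},U_{ik})=c_{jk}V_j\cdot V_k$. Here $c_{jk}$ is an average of products of two values of $\sigma'$, so $c_{jk}\ge c$. Pair this covariance matrix with $\off VV\T$, and use \eqref{eq:off} and $|m|\le C$. We obtain
\[
|m|+\|\off\E_{P_w}U_iU_i\T\|\op\ge c(|m|+\|\off VV\T\|).
\]
Bernstein's inequality in a maximizing direction now gives
\[
P_w^{\otimes N}(\mathcal E')\le\exp\{CsM-cN(|m|^2+\|\off VV\T\|^2)\}.
\]
The integral of the last factor over $D$ contributes at most $(C/N)^{M/2}$. By \eqref{eq:off} and homogeneity, the integral over $V$ contributes at most $e^{CM}M^{-KM/2}\Gamma(1+KM/4)N^{-KM/4}$. Thus $\E_*[1_{\mathcal E'}Z(\Omega_R)]\le e^{CsM-\Xi_K}$, and Markov's inequality finishes the proof.
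\end{proof}

\section{General Formulas for the Free Energy}

\subsection{Fixed Abilities}
We begin with the joint-parameter setting, in which no distribution is assumed for the true abilities.

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:B} and $M_0\le M\le HN$. With probability at least $1-2e^{-N}$,
\[
\Bigl|F_K-S_N^*-\frac{rN+(r+1)M+(K-r)\min(M,N)}2\log(nM)\Bigr|\le C(N+\log n)
\]
if $K\ge r$, and $F_K-S_N^*\ge cN\sqrt{nM}$ if $K<r$.
\end{theorem}
\begin{proof}
The lower bounds on $F_K$ follow from Proposition \ref{prop:glob} and Markov's inequality. For the upper bound, pad the true abilities and loadings with $q$ zeros, and consider a box centered there. Give every coordinate half-width $cJ^{-1/2}$, except the padded coordinates on the longer side of the response matrix, which get half-width $c$. The prior density on the box is at least $e^{-CN}$. Under the uniform law on the box, the change $\Delta_{ij}$ of each logit has mean zero, and $n\sum\Delta_{ij}^2\le CN$. The log likelihood ratio is at least a linear function of $\Delta$ minus $n\sum\Delta_{ij}^2/8$. By Jensen's inequality, $e^{S_N^*}Z_K$ is at least $e^{-CN}$ times the volume of the box.
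\end{proof}

Thus a redundant dimension is paid for on the shorter side of the response matrix. When $N\gg M\log M$ and $n=1$, this cost is hidden by the remainder, and a finer result is needed.

\subsection{Sampled Abilities}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a law $P^\circ$ in the $r$-dimensional model, independent of $K$ and $N$ and equal to $P_*$ when $\gamma\equiv1$, with the following property. Put $S_N=-\sum_i\log P^\circ(Y_i)$. For $K\ge r$, $n\ge1$, $M\ge M_0$, $N>M+K$ and $s\ge1$,
\[
\Bigl|F_K-S_N-\lambda\log\frac NM-\nu\log(nM)\Bigr|\le C\Bigl(sM+\frac N{(nM)^2}\Bigr)
\]
with probability at least $1-C/(sM)-C/N$. The term $N/(nM)^2$ can be omitted if $\gamma\equiv1$ or $K=r$.
\end{theorem}

\begin{proof}
Example \ref{ex:zero} covers $r=0$, so let $r\ge1$. We need two lemmas. The first bounds a fractional moment of the likelihood ratio, as in the work of Kleijn and van der Vaart on misspecified models \cite{KV}.

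\begin{lemma}\label{lem:aff}
Suppose that $P_*/P=\bar L_*$ for a density $L_*(t,Y)$ with
\begin{equation}\label{eq:near}
\|L_*-\gamma(t)\|_2\le CJ^{-1/2}.
\end{equation}
Then $\beta\le CJ^{-1/2}$. Moreover, there are constants $\alpha\in(0,1/2]$ and $\varepsilon_0>0$, depending on $R$, such that
\[
\E_*(Q/P)^\alpha\le1-c\rho(w)^2+\beta\rho(w)
\]
whenever $w\in\Omega_R$ and $Q$ is a mixture of laws $P_{w'}$ with $w'\in\Omega_R$ and $\|x(w')-x(w)\|\le\varepsilon_0\rho(w)$.
\end{lemma}

\begin{lemma}\label{lem:ref}
In the $r$-dimensional model, $w\mapsto\E_*\log P_w$ has a stationary point $w^\circ$ with $G=\Sigma^{1/2}$ and $\rho(w^\circ)\le CJ^{-1/2}$. If any such point is used as the reference point, then \eqref{eq:near} holds and $\beta\le C/J$, with $\beta=0$ if $K=r$. Each set $\Omega_R$ of the old coordinates lies in a set $\Omega_{R'}$ of the new coordinates, where $R'$ is a constant.
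\end{lemma}

These lemmas are proved in Appendices B and C. Take $w^\circ$ as the reference point and $P^\circ=P_{w^\circ}$. If $\gamma\equiv1$, take $w^\circ=(A,d)$, so that $\beta=0$. The upper bound on $F_K$ is \eqref{eq:low}. By Lemma \ref{lem:out} with $P'=P^\circ$, it remains to bound $Z(\Omega_{R'})$ from above.

Up to a null set, $\Omega_{R'}$ is the union of the shells $2^{k-1}<\rho\le2^k$, $k\in\mathbb Z$. On one shell, $(\mu,\Sigma-I,D)$ and $V$ lie in balls of radii $2^k$ and $C2^{k/2}$, in spaces of dimension $O(M)$. So the shell splits into at most $e^{CM}$ cells $U$, on each of which $x(w)$ has diameter at most $\varepsilon_02^{k-1}$.

Following Walker \cite{Wa}, write $Z(U)=\pi(U)\prod_iQ_i(Y_i)/P^\circ(Y_i)$. Here $Q_i$ is the predictive law given $Y_1,\dots,Y_{i-1}$ under the prior restricted to $U$. Successive conditioning and Lemma \ref{lem:aff} give
\[
\E_*Z(U)^\alpha\le\pi(U)^\alpha\exp(-cN4^k+CN\beta^2).
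\]
Put $y_k=4^kN/M$. By the subadditivity of $x\mapsto x^\alpha$ and Lemma \ref{lem:vol},
\[
\E_*Z(\Omega_{R'})^\alpha\le e^{CM+CN\beta^2-\alpha\Xi_K}\sum_{k\in\mathbb Z}y_k^{\alpha\lambda}e^{-cMy_k}.
\]
The sum is at most $e^{CM}$, because $\lambda\asymp M$. Markov's inequality gives $\log Z(\Omega_{R'})\le-\Xi_K+C(sM+N\beta^2)$ except with probability $e^{-sM}$.
\end{proof}

\begin{remark}
Let $\gamma\equiv1$. For $n=1$ and fixed $M\ge M_0$, we obtain $F_K=S_N+\lambda\log N+O_P(1)$. Hence the global learning coefficient is $\lambda$, with multiplicity one, at every truth satisfying (A1). This is the upper bound of \cite{S}, and it agrees with the generic Gaussian value \cite{FA}.

For fixed $M,N$ and $n\to\infty$, Laplace's method gives $S_N=S_N^*+(rN/2)\log n+O_P(1)$. The coefficient of $\log n$ is then $rN/2+\nu$. It equals $(2M+N-2)/2$ for $K=r=1$ and $M/2$ for $K=1$, $r=0$. These are the values found in \cite{SIK} for a nondegenerate truth and for response probabilities $1/2$.
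\end{remark}

\begin{remark}
Let $n=1$ and $M\to\infty$. To first order, sBIC charges $(M/4)\log N$ for a redundant dimension and BIC charges $(M/2)\log N$. By \eqref{eq:BF}, the first is correct exactly when $\log M/\log N\to0$, and the second exactly when $\log M/\log N\to1$.
\end{remark}

\subsection{The Threshold for Selecting the True Dimension}

\begin{theorem}\label{thm:select}
Assume (A1)--(A3), $n=1$, $N>M+\max(K,r)$ and $M\to\infty$.
\begin{itemize}
\item[(1)] Let $K\ne r$. If $\gamma\equiv1$, or if $N\le cM^3\log M$, then $F_K-F_r\to\infty$ in probability.
\item[(2)] Let $r=1$, $a_j=1$ and $d_j=0$ for all $j$. There are smooth functions $\gamma$ satisfying (A3), independent of $M$ and arbitrarily close to $1$ in the supremum norm, with the following property. If $N\ge C_\gamma M^3\log M$, then $F_1-F_2\ge c_\gamma N/M^2$ with probability tending to one.
\end{itemize}
\end{theorem}
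\begin{proof}
Part (1) follows from Theorem \ref{thm:fixed} for $K<r$, and from Theorem \ref{thm:main} and \eqref{eq:BF} for $K>r$.

For (2), carry out the construction of $w^\circ$ in Appendix C among parameters whose items are all identical. The gradient of $\E_*\log P_w$ at such a point is invariant under permutations of the items. So the resulting point is stationary in the full one-dimensional model. Use it as the reference point, and write its common logit as $z=a^\circ t+d^\circ$. Then $(a^\circ,d^\circ)\to(1,0)$.

For a symmetric matrix $S$, put $\mathcal B(S)=\frac12\E[\bar L_*(X\T SX-\tr SW)]$. For $K=2$, stationarity gives $b(w)=\mathcal B(VV\T)$. The functional $\mathcal B$ is invariant under permutations. Integration by parts \eqref{eq:stein} shows that $\mathcal B(\mathbf1\mathbf1\T)$ is a multiple of $\E[\bar L_*(t^2-1)]$, which vanishes by stationarity in $\Sigma$. Since $V\perp\mathbf1$, the average of $VV\T$ over permutations is $|V|^2(I-\mathbf1\mathbf1\T/M)/(M-1)$. Therefore
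\[
b(w)=\frac{|V|^2}{M-1}\,\mathcal B(I).
\]
We have $X_j^2-W_j=-\tanh(z/2)X_j$. Apply \eqref{eq:stein} with $F=-\tanh(z/2)/a^\circ$, and use $\|\bar L_*-\gamma\|_2\to0$. This gives
\[
\mathcal B(I)\to\tfrac12\E[\gamma\psi],\qquad \psi(t)=\tfrac12\operatorname{sech}^2(t/2)-t\tanh(t/2).
\]
Here $\E\psi=0$, and $1,t,t^2,\psi$ are linearly independent. So there is a smooth compactly supported $f$ that is orthogonal to $1,t,t^2$ in $L^2(\phi)$ and has $\E[f\psi]>0$. Take $\gamma=1+\delta f$ with $\delta>0$ small. Constants may now depend on $\gamma$.

For large $M$ we have $b(w)\ge c|V|^2/M$. Let $\varepsilon=c'/M$ with $c'$ small, and let $U=\{\rho\le\varepsilon,\ |V|^2\ge\varepsilon/4\}$. Then $\inf_Ub-C\varepsilon^2\ge c/M^2$, and $\log\pi(U)\ge-CM\log M$ by Lemma \ref{lem:vol}. Lemma \ref{lem:low} gives
\[
F_2\le S_N+CM\log M-cN/M^2
\]
with probability at least $1-CM^2/N$. Theorem \ref{thm:main} with $K=r$ gives $F_1\ge S_N-CM$ with probability tending to one.
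\end{proof}

\section{Conclusion}
We determined the free energy of the multidimensional 2PL model uniformly in the numbers of items, respondents and repetitions. For normal abilities the error is bounded per item. Two coefficients appear at once. The marginal learning coefficient multiplies $\log(N/M)$, and the item part of the joint-parameter coefficient multiplies $\log(nM)$. For one response matrix, a redundant dimension costs $\frac14M\log(NM)$ to first order. Under (A3), non-normal abilities can offset at most $O(N/M^2)$ of this cost, and this order is attained.

The constant $M_0$ is not explicit, so the results do not certify a particular short test. We have not treated $M\gg N$, or tests that mix discriminating and nondiscriminating items. It also remains open to identify the term of order $M$.

\section*{Appendix A: Proof of Lemma \ref{lem:smooth}}
\begin{proof}
Move $x=(\mu,\Sigma-I,D,S)$ along the segment from $x(w)$ to $x(w')$, with velocity $\dot x$. On this segment $S=VV\T$ for a matrix $V$ with $2q$ columns. Adjoin an independent standard normal $\zeta$ to the reference law, and put $\tilde L=l(t)\,p(Y\mid z+h)/p(Y\mid z)$. This is the density of a law $\tilde\E$, and $L=\E_\zeta\tilde L$. Since $\sigma'\le1/4$,
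\[
\E[\tilde L^k\mid t,\zeta]\le l(t)^k\exp\{k(k-1)|h|^2/8\}\qquad(k\le0\text{ or }k\ge1).
\]
Also $|h|\le\|D\||\tilde t|+\|V\||\zeta|$. On $\Omega_R$ it follows that $\E\tilde L^{2k_0-1}\le C$ for $k_0$ close to $1$. For $\rho\le c$ it follows that $\E\tilde L^{15}+\E\tilde L^{-8}\le C$. Jensen's inequality gives the bound on $1/L$.

By the heat equation, differentiation along the segment acts on $p(Y\mid\cdot)$, inside $\E_\zeta$, as the operator $\dot D\tilde t\cdot\nabla+\frac12\sum_{j,k}\dot S_{jk}\partial_j\partial_k$. Diagonalize $\dot S$, which has rank at most $2q$. For $i=1,2$, the $i$th derivative of $L$ is then $\E_\zeta[\tilde LT_i]$, where $T_i$ is a sum of boundedly many terms. Each term is a factor bounded by $C\|\dot x\|^i(1+|t|)^4$ times a ratio $\partial_{u_1}\cdots\partial_{u_k}p/p$, with $k\le4$ and unit vectors $u_1,\dots,u_k$.

Such a ratio is a polynomial with bounded coefficients in the variables $u_j\cdot\{Y-\sigma(z+h)\}$. By Hoeffding's inequality, every $L^k$ norm of $T_i$ under $\tilde\E$ is $O(\|\dot x\|^i)$. Finally,
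\[
\|\E_\zeta[\tilde LT_i]\|_k^k\le\tilde\E[\tilde L^{k-1}|T_i|^k]\le(\E\tilde L^{2k-1})^{1/2}(\tilde\E|T_i|^{2k})^{1/2}.
\]
Take $k=k_0$ or $k=8$ and integrate along the segment. The first derivative at $x=0$ in the direction $x(w)$ is $g_w$.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:aff}}
\begin{proof}
By \eqref{eq:near} and Lemma \ref{lem:BL}, $\|\bar L_*-\gamma\|_2\le CJ^{-1/2}$. The densities $\gamma\phi$ and $\phi$ have the same moments up to order two, and $\E[g_1\mid t]=0$. Hence $\E[\gamma g_w]=0$ and $b(w)=\E[(\bar L_*-\gamma)g_w]$, which gives $\beta\le CJ^{-1/2}$.

Since $\log l$ is quadratic, $\E[\gamma\log l]=\E\log l\le-c_1\rho_0^2$ on $\Omega_R$. Both $\E[\gamma g_0^2]$ and $\E[\gamma(\log l)^2\max(1,l)]$ are at most $C\rho_0^2$. We can therefore fix $\alpha\le1/2$ so small that
\begin{equation}\label{eq:alpha}
\alpha\E[\gamma g_0^2]\le c_1\rho_0^2,\qquad \E[\gamma l^\alpha]\le1-\alpha c_1\rho_0^2/2 .
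\end{equation}
Put $\rho_2=\rho-\rho_0$. Theorem \ref{thm:sep}, applied with $\mu=0$ and $\Sigma=I$, gives
\begin{equation}\label{eq:Lam}
\|\bar\Lambda-1\|_1\ge c\rho_2 .
\end{equation}

\emph{Small $\rho$.} Let $f=Q/P-1$ and $\delta=\varepsilon_0+\rho+J^{-1/2}$. Lemma \ref{lem:smooth} gives $\|f\|_8\le C\rho$ and $\|f-\bar g_w\|_8\le C\delta\rho$. For each component $w'$ of the mixture, with its own $l'$ and $g_0'$,
\[
\E_*[\bar L_{w'}-1]=b(w')+\E[\bar L_*(L_{w'}-1-g_{w'})]=b(w')+\E[\gamma(l'-1)]+O(\delta\rho^2).
\]
Moreover, $l'-1=\log l'+\frac12(g_0')^2+O(\rho^3)$ in $L^1$. Averaging over $w'$ gives
\[
\E_*f\le2\beta\rho-c_1\rho_0^2+\tfrac12\E[\gamma g_0^2]+C\delta\rho^2 .
\]
Next, $\E_*f^2=\E[\gamma(g_0+\bar g_1)^2]+O(\delta\rho^2)$ by Lemma \ref{lem:BL}. The same lemma bounds the cross term:
\[
\E[\gamma g_0\bar g_1]=\E[(\overline{\gamma g_0}-\gamma g_0)g_1]=O(\rho^2J^{-1/2}).
\]
By \eqref{eq:Lam} and Lemma \ref{lem:smooth}, $\|\bar g_1\|_1\ge c\rho_2$. Thus
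\[
\E_*f^2\ge\E[\gamma g_0^2]+c\rho_2^2-C\delta\rho^2 .
\]
For $f\ge-1$ we have $(1+f)^\alpha\le1+\alpha f-\frac12\alpha(1-\alpha)f^2+\alpha|f|^3$. Together with \eqref{eq:alpha}, this yields
\[
\E_*(Q/P)^\alpha\le1+\alpha\{2\beta\rho-c(\rho_0^2+\rho_2^2)+C\delta\rho^2\}.
\]
This proves the claim for $\rho\le\rho_\#$, provided the constants $\rho_\#$, $\varepsilon_0$ and $1/M_0$ are small.

\emph{The range $\rho_\#\le\rho\le R$.} It suffices to prove the bound $1-c$. Let $l_T=\min(l,T)$ with $T\ge1$. Below, $o(1)$ refers to $J\to\infty$ for fixed $T$, uniformly on $\Omega_R$. The functions $g=l_T$ and $g=\gamma l_T^\alpha$ are bounded, so Lemma \ref{lem:BL} gives $\|g-\bar g\|_{k_1}=o(1)$, where $k_1$ is conjugate to $k_0$. Since $\|\Lambda\|_{k_0}+\|l\|_{k_0}\le C$,
\[
\|\bar L_w-l_T\bar\Lambda\|_1\le\E[l-l_T]+2\|l_T-\bar l_T\|_{k_1}\|\Lambda\|_{k_0}\le CT^{1-k_0}+o(1).
\]
In the same way, $\E[\gamma l_T^\alpha(\bar\Lambda-1)]=\E[\gamma l_T^\alpha(\Lambda-1)]+o(1)=o(1)$. We also have $\|Q/P-\bar L_w\|_1\le C\varepsilon_0$ and $\|(Q/P)^\alpha\|_2\le1$.

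Put $\psi_\alpha(x)=1+\alpha(x-1)-x^\alpha$. This function is convex and nonnegative, and it vanishes only at $1$. Using $|x^\alpha-y^\alpha|\le|x-y|^\alpha$, we obtain
\[
\E_*(Q/P)^\alpha\le\E[\gamma l^\alpha]-\E[\gamma\min(l,1)^\alpha\psi_\alpha(\bar\Lambda)]+C(\varepsilon_0+T^{1-k_0})^\alpha+o(1).
\]
If $\rho_0\ge\rho_\#/2$, the first term is at most $1-c$ by \eqref{eq:alpha}. Otherwise it is at most $1$, and $\rho_2\ge\rho_\#/2$. In that case \eqref{eq:Lam} and $\|\bar\Lambda\|_{k_0}\le C$ show that $|\bar\Lambda-1|\ge c$ with probability at least $c$. On at least half of this event $|t|\le C$, and hence $l\ge c$. So the second expectation is at least $c$. These constants do not depend on $T$ or $\varepsilon_0$. Choose $T$ large, then $\varepsilon_0$ small, and then $M_0$ large.
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{lem:ref}}
\begin{proof}
\emph{Construction.} At the original reference point, \eqref{eq:near} holds with $L_*=\gamma$. Lemma \ref{lem:aff} with $K=r$ and Jensen's inequality give
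\[
\alpha\,\E_*\log(P_w/P)\le-c\rho^2+C\rho J^{-1/2}
\]
on the compact set $\{\rho\le1/2\}$. A maximizer $w^\circ=(A^\circ,d^\circ)$ on this set has a nonnegative value, so $\rho(w^\circ)\le CJ^{-1/2}$. It is therefore interior and stationary. After a rotation, its coordinates $(G^\circ,\mu^\circ,D^\circ)$ satisfy $G^\circ=(\Sigma^\circ)^{1/2}$. Its rows are then within $CJ^{-1/2}$ of those of $(A,d)$, so it is an admissible reference point.

\emph{Change of reference.} By \eqref{eq:coord}, with $\theta=G^\circ t+\mu^\circ$,
\begin{equation}\label{eq:rebase}
A\theta+d=A^\circ t+d^\circ+D^*\tilde t,\qquad D^*\tilde t:=-D^\circ\tilde\theta,\qquad\|D^*\|\le CJ^{-1/2}.
\end{equation}
For $w$ in the old set $\Omega_R$, this expresses $B\xi+e$ as $A^\circ t+d^\circ+T\tilde\xi$ with $\|T\|\le C$. Here $t$ is affine in $\xi$, with bounded mean, covariance and inverse covariance. Projecting $T$ onto the range of $A^\circ$ changes the coefficients of $t$ by $O(J^{-1/2})$. Hence $w\in\Omega_{R'}$ in the new coordinates.

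From now on, all notation refers to the new reference point. By \eqref{eq:rebase}, the true law of $(t,Y)$ has density $L_*=\gamma(G^\circ t+\mu^\circ)L$. Here $L$ is a ratio as in Lemma \ref{lem:smooth}, with $D=D^*$, $V=0$ and $\rho\le CJ^{-1/2}$. This gives \eqref{eq:near}, and hence $\|L_*-\bar L_*\|_2\le CJ^{-1/2}$. Since $\E[(L_*-\bar L_*)g]=\E[(L_*-\bar L_*)(g-\bar g)]$,
\begin{equation}\label{eq:double}
\|g-\bar g\|_2\le CJ^{-1/2}\quad\Longrightarrow\quad\E[\bar L_*g]=\E[L_*g]+O(1/J).
\end{equation}

\emph{Each item moves by $O(1/J)$.} Let $g=(u\cdot\tilde t)X_j$, where $u$ is the unit vector in the direction of $D_j^*$. Stationarity gives $\E[\bar L_*g]=0$, because the $n$ copies of an item contribute equally to the gradient. On the other hand,
\[
\E[L_*g]=\E_*[(u\cdot\tilde t)\{\sigma(z_j+D_j^*\tilde t)-\sigma(z_j)\}]\ge c|D_j^*| .
\]
Lemma \ref{lem:BL} and \eqref{eq:double} give $\max_j|D_j^*|\le C/J$.

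\emph{The bound on $\beta$.} By stationarity, the part of $b(w)$ that is linear in $(\mu,\Sigma-I,D)$ vanishes. This settles the case $K=r$. For a vector $v$, put $\mathcal Q_v=(v\cdot X)^2-v\T Wv$. It remains to show that $\E[\bar L_*\mathcal Q_v]=O(1/J)$ when $|v|=1$.

Integration by parts in $t$ gives
\begin{equation}\label{eq:stein}
\E[\dv F+F\cdot(A\T X-t)\mid Y]=0
\end{equation}
for every smooth vector field $F(t,Y)$ that grows at most exponentially, together with its derivatives. Decompose
\[
v=u(t)+A\chi(t),\qquad \chi=(A\T WA)^{-1}A\T Wv,\qquad A\T Wu=0 .
\]
Then $|\chi|+\|\nabla\chi\|\le Ce^{C|t|}J^{-1/2}$ and $|u|+\|\nabla u\|\le Ce^{C|t|}$. Take $F=\{(u+v)\cdot X\}\chi$ in \eqref{eq:stein}. We have $\chi\cdot A\T X=(v-u)\cdot X$ and $(\chi\cdot\nabla)X=-W(v-u)$. So $\mathcal Q_v$ has the same conditional expectation given $Y$ as
\[
g=\mathcal Q_u+y\cdot X,\qquad y=(t\cdot\chi-\dv\chi)(u+v)+A(\chi\cdot\nabla)\chi .
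\]
Here $|y|\le Ce^{C|t|}J^{-1/2}$, so $\|y\cdot X\|_2\le CJ^{-1/2}$. Since $A\T Wu=0$, we have $\nabla(u\cdot X)=(\nabla u)\T X$, and Lemma \ref{lem:BL} applies to $\mathcal Q_u$. By \eqref{eq:double},
\[
\E[\bar L_*\mathcal Q_v]=\E[\bar L_*g]=\E[L_*g]+O(1/J).
\]
Under the true law and given $t$, the entries of $X$ are independent. Their mean vector $m$ satisfies $|m|\le C|\tilde t|J^{-1/2}$. Their variances are $W_j+O(|\tilde t|/J)$ by the bound on $\max_j|D_j^*|$. The conditional mean of $g$ is therefore
\[
(u\cdot m)^2+O(|u|^2|\tilde t|/J)+y\cdot m=O(e^{C|t|}/J).
\]
Integrating over $t$ completes the proof.
\end{proof}
\end{document}
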